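# Moment determinacy and density estimation under random affine distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive random variable $X$ is observed through $Y=AX+B$. The pair $(A,B)$, with $A>0$, is independent of $X$ and has a known joint law with finite moments of all orders. The moments of $X$ can be estimated under every such distortion, and we prove that nothing else survives all of them. Two laws on the half-line with finite moments give the same law of $Y$ under some such distortion if and only if their moments coincide. Hence a law with finite moments is identifiable under every such distortion exactly when it is moment-determinate. We construct a moment density estimator that is $L_1$-consistent for every determinate density.

We also determine rates for locally $\beta$-Hölder densities whose moments are bounded by $r_1\cdots r_j$, where $r_j$ is nondecreasing and polynomially bounded. If the distortion has stretched exponential tails, an estimator linear in the estimated moments has pointwise mean-squared error $O(\Lambda^{-2\beta})$, where $\Lambda$ is Carleman's sum $\sum r_j^{-1/2}$ stopped at $\log n/\log\log n$. This is the minimax order for a set of distortions that is dense, in total variation, among those for which $B$ has a conditional density given $A$.

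**Keywords:** moment density estimator; Stieltjes moment problem; identifiability; affine group; minimax rate; $L_1$-consistency

**AMS Subject Classifications:** Primary: 62G07, 44A60; Secondary: 62G20, 60E10

## 1. Introduction

Mnatsakanov and Ruymgaart [1] propose to recover the density of a positive random variable (r.v.) from its moments, assuming that its law is moment-determinate. Their motivation comes from indirect models, in which the moments of the hidden variable can be computed from those of the observed one (see also [2]). They analyse a hybrid moment density estimator (MDE), which still needs a direct sample, and name as their goal a genuine MDE built from estimated moments.

For purely additive or purely multiplicative errors one can work with Fourier or Mellin transforms instead [3–5], and determinacy is not needed. This raises a basic question about the programme of [1]. Are there indirect models in which determinacy is the exact condition for recovery, and in which no method improves on moments?

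We answer it in the model that combines the two group operations contrasted in [1, Remark 2.2]:
$$Y=AX+B,\qquad A>0,\qquad (A,B)\ \text{independent of } X\ge 0. \tag{1}$$
The known law of $(A,B)$ will be called the *distortion*. Multiplicative censoring, additive measurement error and the two-component error model of Rocke and Lorenzato [6] are special cases. Dependent $A$ and $B$ arise when unlabelled readings of differently calibrated instruments are pooled. In general neither transform factorizes, but the moments of $X$ and $Y$ are still related by a triangular system.

Our main result is Theorem 4.2. Any finitely many laws on $[0,\infty)$ with the same finite moments are sent to *exactly the same* law of $Y$ by some distortion with finite moments. This distortion can be taken arbitrarily close, in total variation, to an additive normal error of large variance. Consequently, for a law with finite moments, determinacy is equivalent to identifiability under all distortions with finite moments. The effect needs dependence: it never occurs when $A$ and $B$ are independent (Remark 2.2).

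We also prove a quantitative counterpart. Under local smoothness, a growth bound on the moments of $X$, and stretched exponential tails of $(A,B)$, the error of an explicit genuine MDE is bounded in terms of a partial sum of Carleman's series. For a dense set of distortions with conditionally absolutely continuous $B$, no estimator has a better rate.

Earlier work on noncommutative deconvolution, such as Huckemann et al. [7], imposes an invariance on the error that restores a product formula. In random coefficient regression the roles in (1) are reversed: $X$ is observed and the law of $(A,B)$ is unknown. For the use of moments and determinacy there, see Beran and Hall [8] and Masten [9]. Mattner's characterization of cumulants [10] is related in spirit to Theorem 4.2.

Section 2 contains the assumptions and the construction of the estimator. Its mean-squared error (MSE) is bounded in Section 3. Section 4 treats $L_1$-consistency and identifiability. In Section 5 the MDE is compared with all other estimators.

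## 2. Construction of the estimator and assumptions

Let $\mathbb G=(0,\infty)\times\mathbb R$. For finite signed measures $\rho$ on $\mathbb G$ and $\sigma$ on $\mathbb R$, let $\rho\circ\sigma$ be the image of $\rho\otimes\sigma$ under $(a,b,x)\mapsto ax+b$. We identify integrable functions with measures, write $\|\cdot\|$ for the total variation norm, and put $\tilde\sigma(t)=\int e^{itx}\,d\sigma(x)$. Then
$$\widetilde{\rho\circ\sigma}(t)=\int e^{itb}\,\tilde\sigma(at)\,d\rho(a,b),\qquad \|\rho\circ\sigma\|\le\|\rho\|\,\|\sigma\|. \tag{2}$$
If $X\sim F$ and $(A,B)\sim\nu$, the observations $Y_1,\dots,Y_n$ are independent with law $\nu\circ F$.

"Finite moments" always means moments of all positive integer orders. A law $F$ on $[0,\infty)$ with finite moments $\mu_j=\mu_j(F)$ is *determinate* if no other law on $[0,\infty)$ has the same moments. Let $\mathcal N$ be the class of distortions for which $A$ and $B$ have finite moments. Let $\mathcal N_0$ be the subclass in which $\mathbf E\exp\{(A+|B|)^\theta\}<\infty$ for some $\theta>0$.

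Call a sequence $(C_p)_{p\ge0}$ *tame* if $C_p\le(p+2)^{K(p+1)}$ for some $K$. Tameness is preserved by sums, by products, and by replacing $p$ with $K_1p+K_2$. A distortion is in $\mathcal N_0$ exactly when $\mathbf E(A+|B|)^p$ is tame. Below, $c$ and $C$ denote positive constants, and $C_p$ and $C_N$ denote tame sequences. All of them may change from line to line.

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(p)}|\le C_p$. Any cut-off function of a Gevrey class will do. Define $\kappa$ by $\tilde\kappa=\chi$, and put $\kappa_s(x)=\kappa(x/s)/s$.

For $\nu\in\mathcal N$, the moments of $X$ are estimated recursively by $\hat\mu_0=1$ and
$$\hat\mu_j=\frac1{\mathbf EA^j}\Big\{\frac1n\sum_{m=1}^nY_m^j-\sum_{l<j}\binom jl\mathbf E(A^lB^{j-l})\,\hat\mu_l\Big\}. \tag{3}$$
Thus $\hat\mu_j=n^{-1}\sum_m q_j(Y_m)$, where $q_j$ is the polynomial of degree $j$ with $\mathbf E\,q_j(Ax+B)=x^j$ for all $x$.

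For the results on rates, fix $\beta,L>0$ and a sequence satisfying
$$8\le r_1\le r_2\le\cdots,\qquad r_j\le Kj^K\ \text{ for some }K. \tag{4}$$
Let $\mathcal F$ be the class of densities $f$ on $[0,\infty)$ such that
$$\mu_j(f)\le\bar\mu_j:=r_1\cdots r_j\quad(j\ge1),\qquad \|f\|_{C^\beta[1/2,\,3/2]}\le L. \tag{5}$$
Here $\bar\mu_0=1$, and the norm is the usual Hölder norm. We estimate $f(1)$; other points are handled by a change of unit. The constant $8$ only ensures that the class leaves room around this point. Put
$$\Lambda_k=\sum_{j=1}^kr_j^{-1/2},\qquad \Lambda(n)=\Lambda_{\lceil\log n/\log\log n\rceil}.$$
The terms do not increase, so multiplying $k$ by a constant changes $\Lambda_k$ by at most a constant factor.

We recover $\mathbf E\cos(t\sqrt X)$ from the moments by reaching $t$ in small steps. Given $k$, let
$$\theta_d=r_{\lceil d/2\rceil}^{-1/2},\qquad \ell=\lfloor\Lambda_k\rfloor,\qquad T=\frac1{2e}\sum_{d=\ell+1}^{2k}\theta_d .$$
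Then $\Lambda_k/(2e)\le T\le\Lambda_k/e$. For $0\le t\le T$, the steps $t_d=t\theta_d/(2eT)$, $\ell<d\le2k$, add up to $t$. Define polynomials by
$$P_\ell=1,\qquad P_d(y)=\big[e^{it_dy}P_{d-1}(y)\big]_{<d},\quad \ell<d\le 2k, \tag{6}$$
where the bracket keeps the terms of degree less than $d$ in the Taylor series at $0$. Since $P_{2k}$ is a polynomial in $iy$ with real coefficients, its real part has the form $\sum_{j<k}c_j(t)y^{2j}$. The MDE is
$$\hat f_k(x)=\frac1{\pi\sqrt x}\sum_{j<k}\hat\mu_j\int_0^T\chi(2t/T)\,c_j(t)\cos(t\sqrt x)\,dt. \tag{7}$$

*Remark 2.1* Scheme (6) is a constructive form of Bang's proof of the Denjoy–Carleman theorem [11]. Rates that are powers of $\log\log n/\log n$ were obtained in additive models by Meister [12] and by Gassiat, Le Corff and Lehéricy [13]. For logarithmic rates in the noisy Hausdorff moment problem, see Pham Ngoc [14].

*Remark 2.2* If $\nu\in\mathcal N$ and $A,B$ are independent, then every law on $[0,\infty)$ is identifiable. Indeed, the law of $Y$ gives the characteristic function of $AX$ near $0$. This function is analytic in the upper half-plane and continuous up to the real axis, so it is determined everywhere. Similarly, $\mathbf EA^s$ is analytic for $\operatorname{Re}s>0$, so $\mathbf EA^{it}$ vanishes on no interval. Hence $\mathbf E(X^{it};X>0)$ is determined, and with it the law of $X$.

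## 3. Local properties: MSE

**THEOREM 3.1** *Let $\nu\in\mathcal N_0$ and assume* (4). *There is $c_0>0$, depending only on $\nu$ and $(r_j)$, such that*
$$\sup_{f\in\mathcal F}\mathrm{MSE}\{\hat f_k(1)\}=O\big(\Lambda(n)^{-2\beta}\big),\quad\text{as }n\to\infty,$$
*for the choice $k=\lceil c_0\log n/\log\log n\rceil$.*

*Proof of Theorem 3.1* Let $V=\pm\sqrt X$, with an independent symmetric sign, and put $\Theta_j=(\theta_1\cdots\theta_j)^{-1}$. By (5) and the Cauchy–Schwarz inequality, $\mathbf E|V|^j\le\Theta_j$. For polynomials write $\|\sum u_jy^j\|_*=\sum|u_j|e^j\Theta_j$.

For $j\le j'\le d$ we have $\Theta_{j'}\le\Theta_j\theta_d^{-(j'-j)}$, and $t_d\le\theta_d/(2e)$. Hence, for $j<d$,
$$\big\|[e^{it_dy}y^j]_{<d}\big\|_*\le e^j\Theta_j\exp(et_d/\theta_d)\le e^{1/2}e^j\Theta_j.$$
The discarded remainder, evaluated at $V$, has mean modulus at most $t_d^{d-j}\Theta_d\le e^{j-d}\Theta_j$. Therefore
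$$\|P_d\|_*\le e^{(d-\ell)/2},\qquad \mathbf E|e^{it_dV}P_{d-1}(V)-P_d(V)|\le e^{-d}\|P_{d-1}\|_*.$$
Summing these errors over $d>\ell$ gives
$$\Big|\mathbf E\cos(tV)-\sum_{j<k}c_j(t)\mu_j\Big|\le e^{-\ell},\qquad\sum_{j<k}|c_j(t)|\le e^k. \tag{8}$$

The density $p_V(y)=|y|f(y^2)$ of $V$ is uniformly $\beta$-Hölder near $1$. The kernel $\kappa$ is a Schwartz function with integral one and vanishing higher moments. Use Taylor's formula near $1$, and the decay of $\kappa$ together with $\int p_V=1$ elsewhere. This gives
$$\frac1\pi\int_0^T\chi(2t/T)\cos t\;\mathbf E\cos(tV)\,dt=(\kappa_{2/T}*p_V)(1)=f(1)+O(T^{-\beta}). \tag{9}$$

It remains to bound $\Delta_j=\{\mathbf E(\hat\mu_j-\mu_j)^2\}^{1/2}$. Write $\|\cdot\|_j$ for the $L_j$-norm of a r.v. By (3) and Hölder's inequality,
$$\Delta_j\le n^{-1/2}\Big(\frac{\|Y\|_{2j}}{\|A\|_j}\Big)^j+\sum_{l<j}\Big(\frac{j\|B\|_j}{\|A\|_j}\Big)^{j-l}\Delta_l .$$
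Since $\|A\|_j\ge\mathbf EA>0$, both ratios are at most $Q=Ck^C$ for $j\le k$. By induction, $\Delta_j\le n^{-1/2}(2Q)^j$. Combining this with (8) and (9), we obtain
$$\mathrm{MSE}^{1/2}\{\hat f_k(1)\}\le CT^{-\beta}+Te^{-\ell}+Tn^{-1/2}(2eQ)^k .$$
For small $c_0$ the last term is $O(n^{-1/4})$. The other two are $O(\Lambda(n)^{-\beta})$. ■

## 4. Global properties

### 4.1. $L_1$-consistency

Determinacy alone is enough for consistency. For a law $F'$ on $(0,\infty)$ and an integer $\alpha\ge2$, let
$$K_\alpha F'(x)=\int\frac{(\alpha u/x)^{\alpha-1}e^{-\alpha u/x}}{x\,\Gamma(\alpha-1)}\,dF'(u),\qquad x>0.$$
This is a probability density. The hybrid MDE of [1] is $K_\alpha F_n$, where $F_n$ is the empirical law of the hidden $X_1,\dots,X_n$. We approximate it from the estimated moments, using the largest observation only to decide how many of them to keep.

Choose $L_j\ge1$ with $\mathbf Eq_j(Ax+B)^2\le L_j(1+x)^{2j}$ for $x\ge0$. Let $k_n(s)$ be the largest $k\ge0$ with $\sum_{j=1}^kL_j(1+s)^{2j}\le n^{1/4}$. Put
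$$\hat S=(1+\max_m|Y_m|)\log n,\qquad\hat k=k_n(\hat S).$$
Let $\mathcal C_n$ be the set of finitely supported laws $F'$ on $(0,\infty)$, with rational atoms and weights, such that $|\mu_j(F')-\hat\mu_j|<n^{-1/4}$ for $j\le\hat k$.

Let $\hat\alpha$ be the largest integer $\alpha\in[2,\log n]$ for which $K_\alpha\mathcal C_n$ has $L_1$-diameter at most $1/\alpha$. Set $f_n^*=K_{\hat\alpha}F'$, where $F'$ is the first element of $\mathcal C_n$ in a fixed enumeration. If $\mathcal C_n$ is empty or no $\alpha$ qualifies, let $f_n^*$ be any fixed density.

**THEOREM 4.1** *If $\nu\in\mathcal N$, then $\mathbf E\|f_n^*-f\|\to0$ for every determinate law $F$ with a density $f$.*

*Proof of Theorem 4.1* Let $S=\max X_m$, and apply Chebyshev's inequality conditionally on the $X_m$. With probability at least $1-n^{-1/4}$,
$$|\hat\mu_j-\mu_j(F_n)|<n^{-1/4}\quad\text{for all }j\le k_n(S).$$
The pair $(A_*,B_*)$ attached to the largest $X_m$ has law $\nu$, and $S\le(1+\max|Y_m|)(1+|B_*|)/A_*$. Hence $\mathbf P(S\le\hat S)\to1$. So, with probability tending to one, $F_n$ satisfies the moment inequalities that define $\mathcal C_n$ and is a weak limit of its elements. Since $Y$ has finite moments, $\log\hat S/\log n\to0$ and $\hat k\to\infty$ in probability.

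Fix $\alpha$. By determinacy, convergence of all moments of $F'$ to those of $F$ implies weak convergence. This gives $K_\alpha F'\to K_\alpha F$ pointwise, and then in $L_1$ by Scheffé's theorem. So there are $k$ and $\delta>0$ such that $\|K_\alpha F'-K_\alpha F\|\le1/(2\alpha)$ whenever the first $k$ moments agree within $\delta$. It follows that, in probability,
$$\hat\alpha\to\infty,\qquad\|f_n^*-K_{\hat\alpha}F_n\|\to0.$$

The integrand defining $K_\alpha$ is at most $\alpha/x$. For compact $I\subset(0,\infty)$ we therefore have
$$\sum_{\alpha\le\log n}\mathbf E\int_I|K_\alpha F_n-K_\alpha F|=O(n^{-1/2}\log^2n).$$
Also $\|K_\alpha F-f\|\to0$, because $K_\alpha$ is an approximate identity on the multiplicative group. Thus $\int_I|f_n^*-f|\to0$ in probability for every $I$. Both functions are probability densities, and the theorem follows. ■

### 4.2. Identifiability

The converse rests on a lemma that turns approximate cancellation into exact cancellation while keeping the distortion nonnegative. The signed correction comes from a reproducing formula of Calderón's type [15]. Positivity is restored with widely spread densities, in the spirit of Ruzsa and Székely [16]. These densities create a new residual, but a single majorant covers the corrections for all such residuals.

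Define $\eta$ and $\zeta$ by
$$\tilde\eta(t)=\chi(t)-\chi(2t),\qquad\zeta(t)=\chi(t/4)-\chi(8t).$$
The function $\tilde\eta$ is supported in $1/2\le|t|\le2$, and $\sum_{j\in\mathbb Z}\tilde\eta(2^jt)=1$ for $t\ne0$. The function $\zeta\ge0$ is supported in $1/8\le|t|\le8$ and equals $1$ for $1/4\le|t|\le4$.

Let $h$ be the probability density proportional to $\kappa(x/4)^2$, and put $h_s(x)=h(x/s)/s$. Then $h$ has tame moments and $h\ge c_h>0$ on $[-1,1]$. Its transform $\tilde h$ is supported in $[-1,1]$ and has tame derivatives.

Call a distortion *band-limited* if it is the law of $(A_0,B_0+\delta Z)$, where $\delta>0$, $A_0$ is bounded, $B_0$ has tame moments, and $Z\sim h$ is independent of $(A_0,B_0)$.

**LEMMA 4.1** *For every band-limited distortion $\nu_1$ and every $\varepsilon\in(0,1)$ there are $t_0,\delta_0>0$ with the following property. Let $\sigma_m$ be finitely or countably many finite signed measures on $\mathbb R$, whose moments of all orders $j\ge0$ exist and vanish. Let $\rho_m$ be finite signed measures on $\mathbb G$ with*
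$$\rho_m\circ\sigma_{m'}=1_{\{m=m'\}}\,\eta. \tag{10}$$
*Put*
$$D_m(p)=\max_{q\le p}\sup_{|t|\le t_0}|\tilde\sigma_m^{(q)}(t)|,\qquad R_m(p)=\int(1+a+|b|)^p\,d|\rho_m|,$$
*and $M(p)=\sum_mD_m(p)R_m(p)$. If every $M(p)$ is finite and $M(15)\le\delta_0$, then there is $\nu\in\mathcal N$ such that*
$$\nu\ge(1-\varepsilon)\nu_1,\qquad\nu\circ\sigma_m=0\ \text{ for all }m.$$
*If $M(p)$ is tame, then $\nu\in\mathcal N_0$.*

*Proof of Lemma 4.1* Changing the units of $X$ and $Y$ rescales $t_0$ and changes $M(p)$ by a factor of at most $C^p$. So we may assume $A_0\le1$ and $\delta=2^9$, and prove the lemma with $t_0=1$.

*Step 1: a bound for all residuals.* Call $(a,s)$ admissible if $a>0$ and $s\ge2^9\max(1,a)^2$. Let $Q_{a,s}$ be the law of $(a,sZ)$. For any nonnegative measure $\pi$ on the admissible pairs with $\|\pi\|\le1$, consider the distortion
$$P=(1-\|\pi\|)\nu_1+\int Q_{a,s}\,d\pi(a,s).$$
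By (2), the Fourier transform of $P\circ\sigma_m$ is
$$G_m(t)=(1-\|\pi\|)\,\tilde h(2^9t)\,\mathbf E\{e^{itB_0}\tilde\sigma_m(A_0t)\}+\int\tilde h(st)\,\tilde\sigma_m(at)\,d\pi(a,s).$$
For $j\in\mathbb Z$, let $v_{mj}$ be the real function with Fourier transform $G_m(t)\zeta(2^jt)$.

Write $t=2^{-j}u$, with $u$ in the support of $\zeta$. A pair $(a,s)$ contributes only if $s\le2^{j+3}$. This forces $j\ge6$ and $a\le2^{j/2}/8$, and hence $|at|\le2^{-j/2}$. The same holds for the first term of $G_m$, with $(a,s)=(A_0,2^9)$. In particular, $v_{mj}=0$ for $j<6$.

All derivatives of $\tilde\sigma_m$ vanish at $0$. Taylor's formula of order $2N$ therefore gives
$$|\tilde\sigma_m^{(q)}(at)|\le D_m(3N)\,2^{-jN},\qquad q\le N.$$
By Leibniz's rule, $G_m(2^{-j}u)\zeta(u)$ and its first $N$ derivatives in $u$ are bounded by $C_ND_m(3N)2^{-jN}$. Fourier inversion and integration by parts yield
$$|v_{mj}(z)|\le H_m(2^j+|z|),\qquad H_m(y):=\inf_NC_ND_m(3N)\,y^{-N}. \tag{11}$$
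The constants here depend only on $\nu_1$. Thus the nonincreasing function $H_m$ *does not depend on $\pi$*.

*Step 2: the choice of $\pi$.* Let $\xi_{mj}$ be the image of $d\rho_m(a,b)\,v_{mj}(z)\,dz$ under
$$(a,b,z)\mapsto(2^ja,\;2^jb+z).$$
It has total mass zero, since $\zeta(0)=0$. By (11),
$$|v_{mj}(z)|\le\sum_{l\ge j}H_m(2^l)\,1_{\{|z|\le2^{l+1}\}}.$$
For $6\le j\le l$, put $s=8^{l+1}(1+a+|b|)^2$. The pair $(2^ja,s)$ is admissible. If $|z|\le2^{l+1}$, then $|2^jb+z|\le s$. Moreover, $1_{[-s,s]}\le c_h^{-1}sh_s$.

Now define $\pi$ by placing the mass
$$c_h^{-1}\,s\,H_m(2^l)\,d|\rho_m|(a,b)$$
at $(2^ja,s)$, for all $m$, all $6\le j\le l$ and all $(a,b)$. Taking $N=3p+5$ in (11), we find
$$\int s^p\,d\pi\le c_h^{-1}\sum_mR_m(2p+2)\sum_{l\ge6}l\,8^{(l+1)(p+1)}H_m(2^l)\le C_pM(9p+15). \tag{12}$$
The case $p=0$ shows that $\|\pi\|\le\varepsilon$ if $\delta_0$ is small. So Step 1 applies to this $\pi$, and by construction
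$$\sum_{m,j}|\xi_{mj}|\le\int Q_{a,s}\,d\pi(a,s). \tag{13}$$

*Step 3: exact cancellation.* Put $\nu=P-\sum_{m,j}\xi_{mj}$. By (13) the series converges in total variation, $\nu$ has mass one, and
$$(1-\varepsilon)\nu_1\le\nu\le2P.$$
Since $a\le s$ on admissible pairs, (12) gives the assertions about the moments of $\nu$.

By (10), $\xi_{mj}\circ\sigma_{m'}$ has Fourier transform
$$1_{\{m=m'\}}\,G_m(t)\,\zeta(2^jt)\,\tilde\eta(2^jt)=1_{\{m=m'\}}\,G_m(t)\,\tilde\eta(2^jt).$$
For $t\ne0$ the sum over $m$ and $j$ equals $G_{m'}(t)$. Hence $\nu\circ\sigma_{m'}=0$. ■

**THEOREM 4.2** *Let $F_0,\dots,F_d$ be laws on $[0,\infty)$ with finite moments. The following are equivalent.*

(i) *They have the same moments.*

(ii) *$\nu\circ F_0=\dots=\nu\circ F_d$ for some distortion $\nu$ under which $A$ has finite moments.*

(iii) *For every $\varepsilon>0$ and all sufficiently large $s$, these equalities hold for some $\nu\in\mathcal N$ within $\varepsilon$, in total variation, of the distortion $A=1$, $B\sim\mathrm{Normal}(0,s^2)$.*

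*Proof of Theorem 4.2* Clearly (iii) implies (ii).

Suppose that two of the laws first differ in the $k$th moment, and let $\sigma$ be their difference. Then $|\tilde\sigma(t)|\le C|t|^k$, and $t^{-k}\tilde\sigma(t)\to z\ne0$ as $t\to0$. By dominated convergence,
$$t^{-k}\,\mathbf E\{e^{itB}\tilde\sigma(At)\}\longrightarrow z\,\mathbf EA^k\ne0.$$
So $\nu\circ\sigma\ne0$. Thus (ii) implies (i).

Assume (i). We may suppose that the laws are not all equal. Let $\sigma_1,\dots,\sigma_q$ be a basis of the real span of the $F_j-F_0$. The functions $\tilde\sigma_m$ are linearly independent over $\mathbb C$ on $(0,\infty)$. Indeed, a linear combination is analytic in the upper half-plane and continuous up to the axis, so it vanishes identically if it vanishes on an interval.

For each $t\in[1/2,2]$ we can therefore find $q$ slopes $a_l>0$ for which the matrix $(\tilde\sigma_m(a_lt))$ is invertible. By compactness, there is a finite set of slopes for which $\Phi(t)=(\tilde\sigma_m(a_lt))_{m,l}$ has rank $q$ whenever $1/2\le|t|\le2$. The matrix
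$$U(t)=\tilde\eta(t)\,\Phi(t)^*\{\Phi(t)\Phi(t)^*\}^{-1}$$
is smooth and compactly supported, and $U(-t)=\overline{U(t)}$. Its entries are thus Fourier transforms of real Schwartz functions $u_{lm}$. Since $\Phi U=\tilde\eta I$, the measures $\rho_m=\sum_l\delta_{a_l}\otimes u_{lm}$ satisfy (10). Every $M(p)$ is finite.

Let $\nu_1$ be the law of $(1,B_0+\delta Z)$, with $B_0$ standard normal. Choose $\delta$ so small that $\nu_1$ is within $\varepsilon$ of the law of $(1,B_0)$. Replace $\sigma_m$ by its image under $x\mapsto x/s$, and multiply the slopes in $\rho_m$ by $s$. This preserves (10). As $s\to\infty$, we have $R_m(15)=O(s^{15})$. On the other hand $D_m(15)=O(s^{-16})$, because all derivatives of $\tilde\sigma_m$ vanish at $0$.

So Lemma 4.1 applies for all large $s$. It gives $(A,B)$ such that $AX/s+B$ has the same law under every $F_j$. The law of $(A,sB)$ then satisfies (iii), with $3\varepsilon$ in place of $\varepsilon$. ■

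**COROLLARY 4.1** *A law $F$ on $[0,\infty)$ with finite moments is determinate if and only if, for every $\nu\in\mathcal N$, no other law $F'$ on $[0,\infty)$ satisfies $\nu\circ F'=\nu\circ F$.*

*Proof of Corollary 4.1* Suppose that $\nu\circ F'=\nu\circ F$ and $X'\sim F'$. Then $AX'+B$ has finite moments, and hence so do $AX'$ and $X'$. Now apply Theorem 4.2. ■

For example, the log-normal law and the Weibull laws with shape parameter less than $1/2$ are indeterminate [17]. Each of them fails to be identifiable under some distortion in $\mathcal N$.

## 5. Comparison with other estimators

We now show that no estimator improves the rate in Theorem 3.1 for all distortions in $\mathcal N_0$.

**THEOREM 5.1** *Assume* (4). *Let $\nu_0$ be any distortion under which $B$ has a conditional density given $A$, and let $\varepsilon>0$. There is $\nu\in\mathcal N_0$, also with such a conditional density, such that $\|\nu-\nu_0\|\le\varepsilon$ and, for all $\beta,L>0$,*
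$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm{MSE}\{\hat f(1)\}\asymp\Lambda(n)^{-2\beta},\quad\text{as }n\to\infty.$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$, and $\nu$ does not depend on $n$. If $\sum r_j^{-1/2}<\infty$, two members of $\mathcal F$ with different values at $1$ give the same law of $Y$.*

We shall apply Lemma 4.1 to a sequence of perturbations of increasing frequency. Let $\omega$ be the probability density proportional to $\chi(16x)$, and put
$$k(\lambda)=\sup\{k:\Lambda_k\le2^{-14}\lambda\}\le\infty.$$
Since $\Lambda_k\le k$, we have $k(\lambda)\ge c\lambda$ for large $\lambda$. The next lemma uses the classical duality between moment problems and weighted polynomial approximation (see Koosis [18]).

**LEMMA 5.1** *Under* (4), *for all large $\lambda$ there is an integrable $g=g^0-g^1$ with the following properties. The constants do not depend on $\lambda$.*

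(a) *$\int x^jg(x)\,dx=0$ for all integers $0\le j\le k(\lambda)$.*

(b) *$g^0$ is supported in $[1/2,3/2]$, $\|g^0\|\le C$, $g^0(1)\ge c\lambda$, and $|(g^0)^{(p)}|\le C_p\lambda^{p+1}$.*

(c) *$g^1$ is supported in $[7/4,\infty)$, and $\int x^j|g^1|\le C\bar\mu_j$ for all $j\ge0$.*

(d) *Put $J=1$ on $\lambda/2\le|t|\le2\lambda$, and $J=0$ on $|t|\le\lambda/16$ and on $|t|\ge16\lambda$. On these sets, for $p\le N$,*
$$\Big|\frac{d^p}{dt^p}\big\{e^{-it}\tilde g(t)-J\,\tilde\omega(t/\lambda)\big\}\Big|\le C_N(\lambda+|t|)^{-N}.$$

*Proof of Lemma 5.1* Define $\psi$ by $\tilde\psi=\zeta$, and put
$$w(y)=\lambda\psi(\lambda y)e^{-\lambda y^2}=\frac1{2\pi}\int\zeta(t/\lambda)\,e^{-ity-\lambda y^2}\,dt.$$
Let $w^0(x)=w(x-1)1_{\{|x-1|\le1/4\}}$.

For $|t|\ge\lambda/8$, replace the segment $[-1/4,1/4]$ by the other three sides of a rectangle whose far side lies on $\operatorname{Im}y=-\operatorname{sgn}(t)/16$. On these sides $|e^{-ity-\lambda y^2}|\le e^{-\lambda/256}$. So, for every polynomial $Q$,
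$$\Big|\int Qw^0\Big|\le C\lambda e^{-\lambda/256}\max_{|z-1|\le1/2}|Q(z)|. \tag{14}$$

Take a finite $k$ with $1\le k\le k(\lambda)$. Let
$$I=[2,r_k/2],\qquad W(x)=\prod_{j\le k}\max(1,2x/r_j).$$
On $I$ we have $W(x)\ge(2x)^j/\bar\mu_j$ for every $j\ge0$. Suppose that $\deg Q\le k$ and $|Q|\le W$ on $I$. The half-length of $I$ is at least $r_k/8$. Chebyshev's bound on the growth of polynomials gives
$$|Q(x)|\le W(r_k/2)\,(16x/r_k)^k=\prod_{j\le k}\frac{16x}{r_j},\qquad x>r_k/2.$$
Hence $|Q(x)|\le\prod_{j\le k}(1+16x/r_j)$ for all $x\ge2$. The rational function
$$Q(2+y^2)\prod_{j\le k}\big\{(1+32/r_j)^{1/2}-4iy\,r_j^{-1/2}\big\}^{-2}$$
is therefore bounded by $1$ on $\mathbb R$. It has no poles in the upper half-plane or at infinity, so the same bound holds there. Consequently,
$$\max_{|z-1|\le1/2}|Q(z)|\le\prod_{j\le k}(1+14r_j^{-1/2})^2\le e^{28\Lambda_k}\le e^{\lambda/512}. \tag{15}$$

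By (14), (15) and the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $I$ that has the same moments as $w^0$ up to order $k$ and satisfies $\int W\,d|\tau|\le Ce^{-c\lambda}$. In particular,
$$\int(2x)^j\,d|\tau|\le Ce^{-c\lambda}\bar\mu_j,\qquad j\ge0. \tag{16}$$
Use $k=k(\lambda)$ if this is finite. Otherwise take a weak limit along a subsequence $k\to\infty$. By (16) the limit exists, still satisfies (16), and has all the moments of $w^0$.

Let $g^0$ and $g^1$ be the convolutions of $w^0$ and $\tau$ with $\lambda\omega(\lambda\,\cdot)$. Properties (a) and (c) follow at once. So does (b), since $|w|\le C\lambda$, $\|w\|\le C$, and $\psi>0$ on $[-1/8,1/8]$, which contains the support of $\omega$.

For (d), write
$$e^{-it}\tilde g(t)=\{\tilde w(t)+u(t)\}\,\tilde\omega(t/\lambda),$$
where $u$ comes from $\tau$ and from the part of $w$ outside $[-1/4,1/4]$. By (16), the tameness of $\bar\mu_p$ and the Gaussian factor in $w$, we have $|u^{(p)}|\le C_pe^{-c\lambda}$.

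Next, $\tilde w(t)=\mathbf E\,\zeta((t-Z')/\lambda)$ with $Z'\sim\mathrm{Normal}(0,2\lambda)$. On the sets in (d), $\zeta$ equals $J$ within distance $1/16$ of $t/\lambda$. Hence $|(\tilde w-J)^{(p)}|\le C_pe^{-c\lambda}$ there. Finally,
$$|\tilde\omega^{(p)}(t/\lambda)|\le C_N\lambda^N(\lambda+|t|)^{-N},\qquad p\le N,$$
and $\sup_\lambda\lambda^Ne^{-c\lambda}$ is tame. Leibniz's rule gives (d). ■

Put $\lambda_m=32^m\lambda_0$ and $k_m=k(\lambda_m)$ for $m\ge1$. Let $g_m$ be the function of Lemma 5.1 for $\lambda=\lambda_m$.

**LEMMA 5.2** *If $\lambda_0$ is large, there are signed measures $\rho_m$ on $\mathbb G$ such that*
$$\rho_m\circ g_{m'}=1_{\{m=m'\}}\,\eta,\qquad R_m(p)\le C_p\lambda_m^p,$$
*with $C_p$ independent of $m$ and $\lambda_0$. Moreover, $\rho_m\circ\sigma$ depends only on the values of $\tilde\sigma$ on $|t|\ge1$.*

*Proof of Lemma 5.2* For $1/2\le|u|\le2$, consider the infinite matrix
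$$\Phi_{ml}(u)=e^{-i\lambda_lu}\,\tilde g_m(\lambda_lu).$$
The analytic function $\tilde\omega$ is positive on $[-2,2]$. Lemma 5.1(d), used with $3N$ in place of $N$, shows that $\Phi=\tilde\omega\,(I+\Omega)$, where
$$|\Omega_{ml}^{(p)}(u)|\le C_N(\lambda_m\lambda_l)^{-N},\qquad p\le N. \tag{17}$$
For large $\lambda_0$, the norm of $\Omega$ as an operator on $\ell^2$ is at most $1/2$. Put $\Psi=(I+\Omega)^{-1}$.

By (17), there is $Q\le(N+2)^C$ such that $\|\Omega^{(j)}\|_{\rm op}\le Q^j$ for $1\le j\le N$. The identity
$$\Psi^{(p)}=-\Psi\sum_{j=1}^p\binom pj\Omega^{(j)}\Psi^{(p-j)}$$
gives, by induction, $\|\Psi^{(p)}\|_{\rm op}\le2(3NQ)^p$ for $p\le N$. This bound is tame. Since $\Psi-I=-\Omega+\Omega\Psi\Omega$, the entries of $\Psi-I$ also satisfy (17).

Let $u_{lm}$ be the real function with Fourier transform $\tilde\eta\,\Psi_{lm}/\tilde\omega$. Integrating by parts $p+2$ times, we get
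$$\int(1+|z|)^p|u_{lm}(z)|\,dz\le C_p\big(1_{\{l=m\}}+\lambda_l^{-p-1}\big).$$
Let $\rho_m$ be the sum over $l$ of the images of $u_{lm}(z)\,dz$ under $z\mapsto(\lambda_l,z-\lambda_l)$. Then $R_m(p)\le C_p\lambda_m^p$. By (2), the Fourier transform of $\rho_m\circ g_{m'}$ is
$$\tilde\eta\,(\Phi\Psi)_{m'm}/\tilde\omega=1_{\{m=m'\}}\,\tilde\eta.$$
For a general $\sigma$, formula (2) involves $\tilde\sigma$ only at the points $\lambda_lu$ with $|u|\ge1/2$. ■

*Proof of Theorem 5.1* The upper bound is Theorem 3.1.

*Step 1: the distortion.* Restrict $\nu_0$ to a large bounded set, normalize it, and convolve in $b$ with $h_\delta$ for a small $\delta$. Because $B$ has a conditional density, this gives a band-limited $\nu_1$ with $\|\nu_1-\nu_0\|\le\varepsilon/2$. We may assume $\varepsilon<1$. Take $t_0$ and $\delta_0$ from Lemma 4.1 for $\nu_1$ and $\varepsilon/4$.

Let $\lambda_0\ge16\max(1,t_0)$ be large. If $\sum r_j^{-1/2}<\infty$, take it so large that every $k_m$ is infinite, and put $\sigma_m=g_m$. Otherwise every $k_m$ is finite, and we put
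$$\sigma_m=g_m-g_m*\kappa_S,\qquad S=(kr_k)^4,\quad k=k_m.$$
In both cases all moments of $\sigma_m$ vanish. In the second case this is because $\tilde\sigma_m(t)=\tilde g_m(t)\{1-\chi(St)\}$ vanishes near $0$. By Lemma 5.2, condition (10) holds.

We claim that
$$D_m(p)\le C_p\lambda_m^{-p-1}. \tag{18}$$
For the term $\tilde g_m$, this follows from Lemma 5.1(d). Consider the term $\tilde g_m(t)\chi(St)$. If $p>k/4$, then $S^p$ has a tame bound by (4), and Lemma 5.1(d) applies again.

If $p\le k/4$, we use the vanishing moments and the bound $\int x^k|g_m|\le Cr_k^k$. They give
$$|\tilde g_m^{(q)}(t)|\le Cr_k^k(2/S)^{k-p},\qquad q\le p,\quad |t|\le2/S.$$
The derivatives of the product up to order $p$ are then at most $C_p(2r_k)^kS^{-k/2}\le C_pe^{-k}$. Since $k\ge c\lambda_m$, this proves (18).

Thus $M(p)\le C_p\sum_m\lambda_m^{-1}$. This is tame, and $M(15)\le\delta_0$ for large $\lambda_0$. Lemma 4.1 provides $\nu\in\mathcal N_0$ with $\|\nu-\nu_0\|\le\varepsilon$ and $\nu\circ\sigma_m=0$ for all $m$. The bound $\nu\le2P$ in its proof shows that $B$ has a conditional density under $\nu$.

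When $k=k_m$ is finite, Taylor's formula and Bernstein's inequality $\|\kappa^{(k)}\|\le2^k\|\kappa\|$ give
$$\|\nu\circ g_m\|\le\|g_m*\kappa_S\|\le\frac{\|\kappa_S^{(k)}\|}{k!}\int x^k|g_m|\le Ck^{-k}. \tag{19}$$

*Step 2: two hypotheses.* Let $f_0$ be a density that equals $\min(L,1)/2$ on $[1/2,3/2]$ and has its remaining mass on $[2,3]$. Put
$$f_m^\pm=(1-a_m\|g_m^1\|)f_0+a_m(|g_m^1|\pm g_m),\qquad a_m=c_1\lambda_m^{-\beta-1}.$$
By Lemma 5.1(a)–(c), for a small $c_1>0$ these functions are densities and satisfy the Hölder bound. For $j\ge1$, their $j$th moments are at most $3^j+Cc_1\bar\mu_j\le\bar\mu_j$. So
$$f_m^\pm\in\mathcal F,\qquad f_m^+(1)-f_m^-(1)\ge c\lambda_m^{-\beta}. \tag{20}$$

If $\sum r_j^{-1/2}<\infty$, then $\nu\circ f_1^+=\nu\circ f_1^-$. The minimax risk is bounded away from zero, as asserted.

Otherwise, let $m$ be the least index with $k_m\ge K_n:=\lceil2\log n/\log\log n\rceil$. By (19), the laws of the whole sample under $f_m^+$ and $f_m^-$ differ in total variation by at most $Cnk_m^{-k_m}\to0$. Le Cam's two-point inequality and (20) show that the minimax risk is at least $c\lambda_m^{-2\beta}$. For large $n$ we have $m>1$ and $k_{m-1}<K_n$. Hence
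$$\lambda_m=32\lambda_{m-1}\le2^{19}\Lambda_{K_n}\le C\Lambda(n),$$
which completes the proof. ■

Table 1 lists some cases. The choice $r_j\asymp j^{1/\gamma}$ corresponds to tails of type $\exp(-x^\gamma)$.

Table 1. Minimax MSE for the distortions of Theorem 5.1, attained by the MDE (7).

| Growth of $r_j$ | Order of the MSE |
|---|---|
| bounded | $(\log\log n/\log n)^{2\beta}$ |
| $j^{1/\gamma}$, $\gamma>1/2$ | $(\log\log n/\log n)^{\beta(2-1/\gamma)}$ |
| $j^2$ | $(\log\log n)^{-2\beta}$ |
| $j^{1/\gamma}$, $0<\gamma<1/2$ | $1$ (not identifiable) |

Under an additive normal error, kernel deconvolution has MSE of order $(\log n)^{-\beta}$ without any tail condition [3]. Theorem 5.1 shows that an arbitrarily small and fully known change of that distortion can slow this rate when $1/2\le\gamma\le1$, and can destroy identifiability when $\gamma<1/2$.

The lower bound concerns the distortions constructed here, in which $B$ takes both signs. Particular distortions, such as multiplicative censoring, allow faster rates. The MDE (7) attains the best rate that holds throughout $\mathcal N_0$.
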